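# Optimal Dictionaries for Antisparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antisparse coding represents a signal of $\mathbb R^m$ with $n$ atoms while keeping the largest coefficient as small as possible. We ask how small this peak can be when the dictionary is also optimized, normalizing it so that its ideal value is one. We first prove that every dictionary with $n\le cm^2$ atoms has a signal whose peak is at least $1+c\sqrt{m/n}$. Random dictionaries therefore have the optimal worst-case order, and Gordon's bound $n=O(m/\varepsilon^2)$ for embedding $\ell_2^m$ into $\ell_1^n$ is sharp for $m^{-1/2}\le\varepsilon\le1$. We then determine the best average peak. For $m^k\ll n\ll m^{k+1}$ it equals $1+(\sigma_k+o(1))\,m/(2n)$, where $\sigma_k$ is a tail of the Taylor series of $\arcsin$ at one. Unions of random orthonormal bases are suboptimal once $n\gg m^2$, while dictionaries built from BCH codes attain the optimum for every $k$.

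**Index Terms:** antisparse coding, Kashin representation, Euclidean sections, zonotopes, BCH codes.

## I. Introduction

A redundant dictionary offers many representations of one signal, and a convex penalty selects among them. The $\ell_\infty$ norm selects a representation with a small dynamic range. Given $A\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, one solves

$$\min_{x\in\mathbb R^n}\ \tfrac12\|y-Ax\|_2^2+\lambda\|x\|_\infty. \tag{1}$$

As $\lambda\downarrow0$, the peak of the solution tends to

$$\|y\|_A=\min\{\|x\|_\infty: Ax=y\}. \tag{2}$$

These antisparse representations are used in quantization, peak-power reduction and nearest-neighbor search [2]–[5].

Our starting point is the safe squeezing method of Elvira and Herzet [1]. When $m\ll n$, most entries of a solution of (1) are saturated, with signs determined by a dual vector $u$. The corresponding atoms can be merged into the single *squeezed vector* $A\operatorname{sign}(A^Tu)$. That work takes the dictionary as given, and its experiments show that the choice matters. Here we address the design question: how flat can the representations be, and can a designed dictionary beat a random one?

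The existence results are classical. Kashin [6] showed that random dictionaries of constant redundancy give peaks of optimal order. Garnaev and Gluskin [7] found the sharp order as $n/m\to1$. For large $n/m$, the result of Figiel, Lindenstrauss and Milman [8], as improved by Gordon [9], shows that $n=O(m/\varepsilon^2)$ random atoms bring every peak within a factor $1+\varepsilon$ of its ideal value.

Much less is known about converses at large redundancy. The general lower bounds of [3], [4] do not detect the rate of convergence. Bourgain, Lindenstrauss and Milman [10] proved that approximating the ball by a zonotope requires $c(m)\,\varepsilon^{-2(m-1)/(m+2)}$ segments; see [11] for upper bounds. That estimate is designed for fixed $m$. The bounds of Li, Wang and Woodruff [12] concern specially chosen subspaces of $\ell_1$, rather than Euclidean space. We know of no earlier proof that the product $m/\varepsilon^2$ is necessary, and of no sharp converse for the average peak.

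We prove both, for arbitrary dictionaries. The second converse is matched, including its constant, by a construction whose analysis uses squeezing.

Section II fixes the notation. Section III states the results, Section IV describes the construction, and Section V concludes. The proofs are in the appendices.

## II. Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. Operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Contractions of a symmetric tensor are denoted $T[x]$, $T[x,y]$, and so on.

The vector $\theta$ is uniform on the unit sphere, $g$ is standard Gaussian, and

$$c_m=\mathbb E|\theta_1|=\sqrt{2/\pi}\,/\,\mathbb E\|g\|.$$

The variance of a random vector is $\mathbb E\|X-\mathbb EX\|^2$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

## III. Limits of antisparse coding

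### A. Working hypotheses

We assume only that $A$ has rank $m$ and nonzero columns $a_i$. Let $S=\sum_i\|a_i\|$, and let $\mu$ give mass $w_i=\|a_i\|/S$ to $\hat a_i=a_i/\|a_i\|$. Define

$$\ell(y)=c_mS\,\|y\|_A,\qquad N(u)=\frac{\|A^Tu\|_1}{c_mS}=\frac1{c_m}\int|\langle a,u\rangle|\,d\mu(a).$$

Both norms are invariant under a rescaling of $A$. The first is the normalized peak. The second is the normalized value of the smallest $\lambda$ for which (1), with observation $u$, has solution zero. By linear programming duality,

$$\ell(y)=\max_{u\ne0}\frac{\langle y,u\rangle}{N(u)}. \tag{3}$$

We study

$$\Delta_{\max}(A)=\max_{\|y\|=1}\ell(y)-1,\qquad \Delta_{\rm av}(A)=\mathbb E\,\ell(\theta)-1.$$

Since $\mathbb EN(\theta)=1$ and $\ell(\theta)\ge1/N(\theta)$, we have $0\le\Delta_{\rm av}\le\Delta_{\max}$. Both vanish in the ideal case where $\mu$ is uniform. For an equal-norm Parseval frame, the Kashin level of [3] is $(1+\Delta_{\max})/(c_m\sqrt m)$, and $1/(c_m\sqrt m)\to\sqrt{\pi/2}$.

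### B. Worst-case signals

**Theorem 1.** *Every dictionary with $\Delta_{\max}(A)\le\varepsilon$ satisfies*

$$n\ge c\,\min\{m/\varepsilon^2,\ m^2\}.$$

The proof is in Appendix A. For independent uniform atoms, symmetrization and contraction [22] give

$$\mathbb E\max_{\|u\|=1}|N(u)-1|\le C\sqrt{m/n}. \tag{4}$$

The optimal value of $\Delta_{\max}$ is thus of order $\sqrt{m/n}$ for $Cm\le n\le cm^2$. Moreover, if $u\mapsto A^Tu$ embeds $\ell_2^m$ into $\ell_1^n$ with distortion $1+\varepsilon$, then $N\ge1/(1+\varepsilon)$ on the sphere, so $\Delta_{\max}\le\varepsilon$. This yields the following consequence.

**Corollary 1.** *For $m^{-1/2}\le\varepsilon\le1$, the least $n$ for which $\ell_2^m$ embeds linearly into $\ell_1^n$ with distortion $1+\varepsilon$ lies between $cm/\varepsilon^2$ and $Cm/\varepsilon^2$.*

The proof finds a direction where $N$ is small by two Gaussian steps. The covariance of the second step follows a smoothed Hessian of $N$, an idea related to Subag's algorithm for spin glasses [13]. The main task is to show that this Hessian has a spread spectrum even when the dictionary is not random.

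### C. Average signals

Write

$$r\arcsin r=\sum_{j\ge1}\gamma_jr^{2j},\qquad \sigma_k=\sum_{j>k}\gamma_j.$$

Thus $\sigma_0=\pi/2$, $\sigma_1=\pi/2-1$, $\sigma_2=\pi/2-7/6$, and $\sigma_k\sim(\pi k)^{-1/2}$.

**Theorem 2.** *Fix an integer $k\ge1$. If $n/m^k\to\infty$ and $n/m^{k+1}\to0$, then*

$$\inf_{A\in\mathbb R^{m\times n}}\Delta_{\rm av}(A)=(\sigma_k+o(1))\,\frac m{2n}.$$

*The same holds when the columns are required to have unit norm.*

The lower and upper bounds are proved in Appendices B and C. The lower-bound argument also shows that two standard random ensembles miss this optimum.

**Corollary 2.** *Let $m\to\infty$ and $n/m^2\to\infty$. With probability tending to one, independent uniform atoms satisfy $\Delta_{\rm av}\ge(\sigma_0-o(1))m/(2n)$, and unions of independent uniform orthonormal bases satisfy $\Delta_{\rm av}\ge(\sigma_1-o(1))m/(2n)$.*

Here is an informal explanation of the constants. The gradient of $N$ is the normalized squeezed vector

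$$s(u)=\frac1{c_m}\int\operatorname{sign}\langle a,u\rangle\,a\,d\mu(a). \tag{5}$$

For a good dictionary, $\Delta_{\rm av}$ is about half the mean squared distance from $s(\theta)$ to $\theta$. Computing this distance produces the kernel $r\arcsin r$, evaluated at correlations between atoms. With slightly more than $m^k$ atoms, its first $k$ spherical harmonics can be cancelled. The others cannot be cancelled while $n\ll m^{k+1}$.

## IV. Construction of optimal dictionaries

For a family $\mathcal F$ of unit vectors, $N_{\mathcal F}$ and $s_{\mathcal F}$ denote the above quantities with $\mu$ uniform on $\mathcal F$.

### A. Blocks from BCH codes

Algorithm 1 combines randomized orthogonal arrays, as in Owen [17], with a Gaussian coupling. Kuperberg [18] previously used BCH codes for cubature.

> **Algorithm 1: one block, with parameters $k,b$**
>
> 1. Choose a power of two $q$ with $2mb<q\le4mb$.
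> 2. Draw distinct $x_1,\dots,x_{mb}\in\mathbb F_q\setminus\{0\}$ uniformly, and independent uniform signs $\tau_p$.
> 3. For each $\alpha\in\mathbb F_q^k$, form the signs $\omega_\alpha(p)=\tau_p\chi_\alpha(x_p)$, where $\chi_\alpha(x)=(-1)^{\operatorname{Tr}(\sum_{l\le k}\alpha_lx^{2l-1})}$.
> 4. Split these signs into $m$ groups of size $b$. Let $\bar\omega_\alpha(i)$ be the sum of group $i$ divided by $\sqrt b$.
> 5. Map each $\bar\omega_\alpha(i)$ to a standard Gaussian $z_\alpha(i)$ by quantile coupling, using fresh independent randomness.
> 6. Output $\mathcal B=\{z_\alpha/\|z_\alpha\|\}_\alpha$, of size $\nu=q^k$.

**Lemma 1.** *Fix $k$ and $\eta>0$. There is $b$ such that the following holds for large $m$. Every atom of $\mathcal B$ is uniform on the sphere. For every square-integrable vector-valued $f$ and every unit $u$,*

$$\operatorname{Var}\Big(\frac1\nu\sum_{a\in\mathcal B}f(a)\Big)\le\frac{C_k}\nu\operatorname{Var}f(\theta),\qquad \mathbb E\|s_{\mathcal B}(u)-u\|^2\le(\sigma_k+\eta)\frac m\nu. \tag{6}$$

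For $k=1$, a uniform orthonormal basis can replace Algorithm 1. Indeed, it has $\|s_{\mathcal B}(u)\|^2=1/(mc_m^2)\to\pi/2$. The covariance of $f$ at two of its vectors is at most $\operatorname{Var}f/(m-1)$, by the eigenvalues of the Funk transform.

### B. A reserve of unsqueezed atoms

We will squeeze the block atoms with predicted signs, much as Portnoy and Koenker [19] merge observations in quantile regression. A small reserve absorbs the remaining error.

**Lemma 2.** *If $m\ge C$ and $n_0\ge Cm$, there is a family $\mathcal R$ of $n_0$ unit vectors with $N_{\mathcal R}\ge1/2$ on the sphere and*

$$\mathbb E\|s_{\mathcal R}(\theta)-\theta\|^2\le Cm/n_0,\qquad \mathbb E(N_{\mathcal R}(\theta)-1)^2\le C/n_0,$$

*such that, for all unit $u$ and all $v\perp u$,*

$$N_{\mathcal R}(u+v)\ge N_{\mathcal R}(u)+\langle s_{\mathcal R}(u),v\rangle+c\|v\|\big(\min\{\|v\|,1\}-\delta\big), \tag{7}$$

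*where $\delta=C(m/n_0)\log(n_0/m)$.*

### C. The dictionary

Fix a small $\eta>0$ and put $L=\lceil1/\eta\rceil$. Form $L$ independent groups, each containing $\lfloor(1-\eta)n/(L\nu)\rfloor$ independent blocks. Complete them to $n$ atoms with a reserve. Appendix C shows that some realization satisfies

$$\Delta_{\rm av}(A)\le(\sigma_k+C\eta+o(1))\,\frac m{2n}. \tag{8}$$

## V. Conclusions

For $Cm\le n\le cm^2$, no dictionary improves the worst-case excess peak of random atoms by more than a constant factor. For the average peak, the optimal constant drops each time $n$ passes an integer power of $m$, and randomized BCH blocks attain it.

Some cases remain open. We do not determine the constant in Theorem 1 or the worst-case order beyond $n\asymp m^2$. Theorem 2 excludes the transitions $n\asymp m^k$. At fixed redundancy, it gives only the first-order term of the optimum as $m/n\to0$.

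## Appendix A. Proof of Theorem 1

Increasing $\varepsilon$, we may assume $\varepsilon\ge m^{-1/2}$. Since $n\ge m$, it suffices to treat the case

$$\varepsilon\le\varepsilon_0,\qquad n\le c_0m^2,\qquad \varepsilon^2\le m/n,$$

with small absolute constants $\varepsilon_0,c_0$. We must show that $\varepsilon\ge c\sqrt{m/n}$.

Sections A and B derive consequences of the hypothesis and select a subspace. Sections C and D bound the nuclear norm of a Hessian on that subspace from below. Section E bounds it from above.

### A. Gaussian tests

Let

$$F(u)=\frac{N(u)}{\mathbb E\|g\|}=\sqrt{\pi/2}\int|\langle a,u\rangle|\,d\mu.$$

By (3), $F(u)\ge(1-\varepsilon)\|u\|/\sqrt m$. Put $\psi(t,v)=\sqrt{\pi/2}\,\mathbb E|t+\sqrt v\,G|$, with $G$ standard Gaussian.

Call a symmetric matrix $B$ *admissible* if $\operatorname{tr}B=0$ and $\|B\|_{\rm op}\le1/2$. For $u=x+(I+B)^{1/2}g$, the Gaussian Poincaré inequality gives $(\mathbb E\|u\|)^2\ge\|x\|^2+m-3/2$. Hence, for every $x$ and admissible $B$,

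$$\int\psi(\langle a,x\rangle,1+a^TBa)\,d\mu\ge(1-2\varepsilon)\sqrt{1+\|x\|^2/m}. \tag{9}$$

Take $x=0$ and use $\psi(0,1+t)=\sqrt{1+t}\le1+t/2-t^2/12$ for $|t|\le1/2$. Applying this to $B$ and $-B$ yields

$$\Big|\int a^TBa\,d\mu\Big|+\int(a^TBa)^2d\mu\le C\varepsilon. \tag{10}$$

In particular,

$$\Big\|\int aa^Td\mu-I/m\Big\|_*\le C\varepsilon. \tag{11}$$

We now use the noncommutative little Grothendieck theorem of Pisier and Haagerup [14]. It states that a bounded linear map $U$ from a $C^*$-algebra to a Hilbert space admits states $f_1,f_2$ such that

$$\|UB\|^2\le\|U\|^2\big(f_1(B^*B)+f_2(BB^*)\big).$$

Apply it to $(UB)(a)=a^TBa-\operatorname{tr}B/m$, with values in $L^2(\mu)$. This map depends only on the symmetric traceless part of $B$. Separating real and imaginary parts in (10) gives $\|U\|^2\le C\varepsilon$. Thus there is a real positive semidefinite $\Omega$ of trace one with $\|UB\|^2\le C\varepsilon\operatorname{tr}(\Omega B^2)$ for real symmetric $B$.

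Let $E_0$ be the span of the eigenvectors of $\Omega$ with eigenvalue at most $8/m$. Then $\dim E_0\ge7m/8$, and every symmetric traceless $B$ supported on $E_0$ satisfies

$$\int(a^TBa)^2d\mu\le C\frac\varepsilon m\|B\|^2. \tag{12}$$

### B. Choice of a subspace

For a subspace $E$ with orthogonal projector $Q$, write $\tilde a=Qa$ and

$$T=\int\tilde a^{\otimes4}d\mu,\qquad D=\|T\|^2=\iint\langle\tilde a,\tilde a'\rangle^4\,d\mu\,d\mu.$$

If $\dim E\ge m/2$, then $\int\|\tilde a\|^2d\mu\ge1/3$ by (11). Keeping only diagonal terms gives

$$D\ge\sum_iw_i^2\|Q\hat a_i\|^8\ge\frac1n\Big(\int\|\tilde a\|^2d\mu\Big)^4\ge\frac1{81n}. \tag{13}$$

Start with $E=E_0$. Whenever a unit $x\in E$ satisfies $\|T[x]\|^2>324\,nD^2/m$, replace $E$ by $E\cap x^\perp$. This reduces $D$ by at least $\|T[x]\|^2$, so it increases $1/D$ by at least $324\,n/m$. By (13), there are at most $m/4$ such steps. We finish with $d=\dim E\ge m/2$ and

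$$\|T[x]\|^2\le CnD^2/m\quad\text{for all unit }x. \tag{14}$$

For the rest of this appendix, $g$ is standard Gaussian in $E$.

### C. A test matrix

Let $K=\mathbb Eg^{\otimes4}$, so that $\|K\|^2=3d(d+2)$. Subtract from $T$ its orthogonal projection onto $K$:

$$T'=T-\alpha K,\qquad \alpha=\frac{\int\|\tilde a\|^4d\mu}{d(d+2)}\le d^{-2}.$$

Then $\|T'\|^2\le D$. Since $\|\alpha K[x]\|^2\le Cm^{-3}\le CnD^2/m$, bound (14) also holds for $T'$. Define

$$Y=T'[g,g]-\mathbb E\,T'[g,g].$$

We claim that

$$\mathbb E\operatorname{tr}Y^4\le CnD^3/m. \tag{15}$$

The following computation is the fourth-moment case of the iterated noncommutative Khintchine inequality [15]. Let $g'$ be an independent copy of $g$. Jensen's inequality and the identity $T'[g,g]-T'[g',g']=T'[g+g',g-g']$ give

$$\mathbb E\operatorname{tr}Y^4\le16\,\mathbb E\operatorname{tr}T'[g,g']^4\le48\,\mathbb E\Big\|\sum_lT'[g,e_l]^2\Big\|^2,$$

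where $(e_l)$ is an orthonormal basis of $E$ and the last step is Wick's formula in $g'$.

View $T'$ as a symmetric operator $\mathcal T$ on matrices. Entry $(p,q)$ of the last sum is $\sum_{i,j}g_ig_j(\mathcal T^2)_{ip,jq}$. Its mean is $H_{pq}=\langle T'[e_p],T'[e_q]\rangle$, and the variances of the entries sum to at most $2\operatorname{tr}\mathcal T^4$. Therefore

$$\mathbb E\operatorname{tr}Y^4\le C(\operatorname{tr}H^2+\operatorname{tr}\mathcal T^4).$$

By (14), $\operatorname{tr}H^2\le\|H\|_{\rm op}\operatorname{tr}H\le CnD^3/m$.

To bound the other term, note that $\mathcal T$ vanishes on antisymmetric matrices. Decompose the symmetric matrices into $\mathbb RQ$ and the traceless ones. On symmetric matrices, $K$ acts as $B\mapsto2B+(\operatorname{tr}B)Q$. The blocks of $\mathcal T$ are as follows.

- The block on $\mathbb RQ$ is zero, by the choice of $\alpha$.
- The traceless block has operator norm at most $C\varepsilon/m+2\alpha\le C\varepsilon/m$, by (12). Its squared Euclidean norm is at most $D$.
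- The off-diagonal column is that of the positive semidefinite operator $T$. By Cauchy–Schwarz and (12), its squared norm is at most $C\varepsilon/m^2$.

Hence $\operatorname{tr}\mathcal T^4\le C\varepsilon^2(D/m^2+m^{-4})$. Using (13), $n\le c_0m^2$ and $\varepsilon^2\le m/n$ proves (15).

### D. Lower bound on the Hessian

Let $f(t)=e^{-t^2/2}$ and

$$M=\int f(\langle a,g\rangle)\,\tilde a\tilde a^Td\mu,\qquad \bar M=M-\mathbb EM.$$

The function $f$ is even and $|f''|\le1$. Differentiating twice with respect to the covariance therefore gives

$$\big|\operatorname{Cov}\big(f(\langle a,g\rangle),f(\langle a',g\rangle)\big)\big|\le\tfrac12\langle\tilde a,\tilde a'\rangle^2. \tag{16}$$

It follows that $\mathbb E\|\bar M\|^2\le D$.

We have $\mathbb Ef''(\langle a,g\rangle)=-(1+\|\tilde a\|^2)^{-3/2}$ and $\langle T,\tilde a^{\otimes4}\rangle\ge0$. Two Gaussian integrations by parts yield

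$$-\mathbb E\operatorname{tr}(\bar MY)=\int\frac{\langle T',\tilde a^{\otimes4}\rangle}{(1+\|\tilde a\|^2)^{3/2}}\,d\mu\ge2^{-3/2}D-3\alpha\ge D/4,$$

provided that $c_0$ is small.

Split $Y$ according to whether its eigenvalues exceed $\tau$ in modulus. The large part has squared Euclidean norm at most $\operatorname{tr}Y^4/\tau^2$. By (15),

$$D/4\le\tau\,\mathbb E\|\bar M\|_*+C_1D^2\sqrt{n/m}\,/\tau.$$

Taking $\tau=8C_1D\sqrt{n/m}$ gives

$$\mathbb E\|\bar M\|_*\ge c\sqrt{m/n}. \tag{17}$$

### E. Upper bound on the Hessian

Since $\partial_v\psi(t,v)=e^{-t^2/(2v)}/(2\sqrt v)$, we have

$$\psi(t,1+h)\le\psi(t,1)+\tfrac12f(t)h+Ch^2\qquad(|h|\le1/2).$$

Let $M_0$ be the traceless part of $M$ on $E$. Let $B$ be the traceless part, on $E$, of $-\frac14\operatorname{sign}(M_0)$. It is admissible, and $\operatorname{tr}(MB)=-\frac14\|M_0\|_*$. Applying (9) with $x=g$, and then (10), gives

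$$\tfrac18\|M_0\|_*\le\int\psi(\langle a,g\rangle,1)\,d\mu-(1-2\varepsilon)\sqrt{1+\|g\|^2/m}+C\varepsilon.$$

The integral has expectation $\int\sqrt{1+\|\tilde a\|^2}\,d\mu\le\sqrt{1+d/m}+C\varepsilon$, by (11). Also $\mathbb E\sqrt{1+\|g\|^2/m}\ge\sqrt{1+d/m}-Cm^{-1/2}$. Thus $\mathbb E\|M_0\|_*\le C\varepsilon$.

Finally, (16) and (11) imply

$$\operatorname{Var}(\operatorname{tr}M)\le\Big\|\int aa^Td\mu\Big\|^2\le(m^{-1/2}+C\varepsilon)^2.$$

Hence $\mathbb E\|\bar M\|_*\le2\,\mathbb E\|M_0\|_*+\mathbb E|\operatorname{tr}\bar M|\le C\varepsilon$. Comparison with (17) proves the theorem. ∎

## Appendix B. Proof of the lower bound in Theorem 2

Put $\rho=m/n$. We may assume $\Delta_{\rm av}\le\rho$. Fix an integer $J>k$, on which the constants in this appendix may depend. Section A tests (3) with polynomial vector fields. Section B removes exceptional directions, and Section C chooses the final field.

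### A. Polynomial test fields

Expand $\sqrt{\pi/2}\operatorname{sign}(t)=\sum_jb_jh_{2j-1}(t)$ in orthonormal Hermite polynomials. The arcsine formula for Gaussian signs gives $b_j^2=\gamma_j$.

**Lemma 3.** *Let $T_j$, $j\le J$, be symmetric traceless tensors of order $2j$. Put*

$$\Lambda^2=\sum_j\|T_j\|^2,\qquad t(a)^2=\sum_j\|T_j[a]\|^2,\qquad t_3(a)^2=\sum_{j\ge2}\|T_j[a,a,a]\|^2.$$

*Then*

$$\Delta_{\rm av}\ge\sum_jb_j\Big(1+\frac{2j-2}m\Big)\int\langle T_j,a^{\otimes2j}\rangle\,d\mu-\int\beta\,d\mu, \tag{18}$$

*for a function $\beta$ satisfying both*

$$\beta\le C(t^2+\Lambda^2/m^2), \tag{19}$$

$$\beta\le\tfrac12\big(t+C(t/\sqrt m+t_3+\Lambda/m)\big)^2+C\min\{t^2,t^3\}. \tag{20}$$

*Proof.* Define the vector fields

$$X_j=\frac{T_j[g,\dots,g]}{\sqrt{(2j-1)!}},\qquad X=\sum_jX_j,\qquad V=\frac{\|g\|^2X-\langle g,X\rangle g}m.$$

Since $V\perp g$, (3) gives $\|g\|^2\le\ell(g)N(g-V)$. Taking square roots and using Cauchy–Schwarz yields $1\le(1+\Delta_{\rm av})\,\mathbb EF(g-V)$. Hence $\Delta_{\rm av}\ge1-\mathbb EF(g-V)$.

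Fix a unit $a$, and write $G=\langle a,g\rangle$ and $W=\langle a,V\rangle$. Then

$$|G-W|=|G|-\operatorname{sign}(G)W+R(G,W),\qquad R(x,w)=2(|w|-|x|)_+\mathbf 1_{xw>0},$$

almost surely. Set $\beta(a)=\sqrt{\pi/2}\,\mathbb ER(G,W)$.

Tracelessness implies that $X_j$ is divergence-free and has pure Hermite degree $2j-1$. Consequently,

$$\sqrt{\pi/2}\,\mathbb E[\operatorname{sign}(G)\langle a,X_j\rangle]=b_j\langle T_j,a^{\otimes2j}\rangle.$$

By homogeneity, inserting $\|g\|^2$ multiplies this expectation by $m+2j-1$. Integration by parts gives $\mathbb E[|G|\langle g,X_j\rangle]=\mathbb E[\operatorname{sign}(G)\langle a,X_j\rangle]$. These identities prove (18).

For a univariate polynomial $w$ of degree at most $p=2J+1$, with $\kappa=\|w(G)\|_{L^2}$, we claim that

$$\sqrt{\pi/2}\,\mathbb ER(G,w(G))\le\tfrac12w(0)^2+C\min\{\kappa^2,\kappa^3\}. \tag{21}$$

For $\kappa\ge c$, this follows from $R\le2|w|$. For small $\kappa$, the inequality $|x|\le|w(x)|$ forces $|x|\le C\kappa$ or $|x|\ge c\kappa^{-1/p}$. The second region contributes $O(\kappa^3)$. In the first, replacing $w(x)$ by $w(0)$ changes $R$ by $O(\kappa^2)$ on a set of probability $O(\kappa)$. Direct integration for the constant $w(0)$ then proves (21).

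Apply (21) conditionally on the component of $g$ orthogonal to $a$. Equivalence of moments for Gaussian polynomials gives

$$\beta\le\tfrac12\mathbb E[W^2\mid G=0]+C\min\{\|W\|_{L^2}^2,\|W\|_{L^2}^3\}.$$

We have $\|\langle a,X\rangle\|_{L^2}=t$ and $\|W-\langle a,X\rangle\|_{L^2}\le C(t/\sqrt m+\Lambda/m)$. Restriction to $G=0$ is bounded in $L^2$ on polynomials of bounded degree, so (19) follows.

For (20), expand $\langle a,X\rangle=\sum_rU_rh_r(G)$, with each $U_r$ independent of $G$. The term $r=1$ vanishes at $G=0$. Moreover, $\|U_0\|_{L^2}\le t$ and

$$\sum_{r\ge2}\|U_r\|_{L^2}^2\le\|\partial_a^2\langle a,X\rangle\|_{L^2}^2\le Ct_3^2.\qquad∎$$

### B. Removing exceptional directions

Let $E$ have dimension at least $m/2$, with projector $Q$. Let $\mathsf H$ be the orthogonal projection onto symmetric traceless tensors over $E$. The addition formula for spherical harmonics reads

$$\langle\mathsf Hx^{\otimes2j},y^{\otimes2j}\rangle=(\|Qx\|\,\|Qy\|)^{2j}P_{2j}(r).$$

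Here $r$ is the cosine between $Qx$ and $Qy$, and $P_{2j}$ is the monic Gegenbauer polynomial in dimension $\dim E$. It is even, with real roots of size $O(m^{-1/2})$. Thus, on $[-1,1]$,

$$P_{2j}\ge-Cm^{-j},\quad P_{2j}(1)\to1,\quad |P_{2j}(r)-r^{2j}|\le C\Big(\frac{r^2}m+\frac1{m^2}\Big)\ \ (j\ge2). \tag{22}$$

**Lemma 4.** *Fix $\zeta\in(0,1)$. For large $m$ there is a subspace $E$ of codimension at most $C_\zeta\rho m$ with $\int\|Qa\|^2d\mu\ge1-C_\zeta\rho$, such that every unit $x\in E$ satisfies*

$$m\int\langle a,x\rangle^2d\mu\le1+\zeta,\qquad m\int\langle a,x\rangle^4d\mu\le\zeta. \tag{23}$$

*Proof.* Let $\Sigma=m\int aa^Td\mu$, and let $Q_1$ project onto its eigenspaces with eigenvalue above $1+\zeta$. Write $r=\operatorname{rank}Q_1$ and $h=\operatorname{tr}(Q_1\Sigma)\ge(1+\zeta)r$. Use (18)–(19) with the single tensor $T_1=\eta b_1(Q_1-rI/m)$. This gives

$$\rho\ge(\eta\zeta/2-C\eta^2)\,h/m.$$

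Taking $\eta=c\zeta$ shows that $h\le C_\zeta\rho m$.

In $E_1=\ker Q_1$, choose a maximal orthonormal family $x_1,\dots,x_{r'}$ violating the second inequality of (23). Use the single tensor $T_2=\eta b_2\mathsf H\sum_ix_i^{\otimes4}$, with $\mathsf H$ taken over $E_1$. Here $\Lambda^2\le\eta^2r'$ and $\int t^2d\mu\le2\Lambda^2/m$. By (22),

$$\rho\ge\big(\eta\gamma_2(\zeta-C/m)-C\eta^2\big)\,r'/m.$$

Hence $r'\le C_\zeta\rho m$. Take $E=E_1\cap\{x_1,\dots,x_{r'}\}^\perp$. Then (23) holds, and $1-\int\|Qa\|^2d\mu\le(h+2r')/m$. ∎

### C. Choice of the field

With this subspace, put $\tilde a=Qa$, $M_j=\int\tilde a^{\otimes2j}d\mu$ and $D_j=\|\mathsf HM_j\|^2$. We bound $D_j$ by separating diagonal terms, as in the linear programming bounds of [16]. For $k<j\le J$, (22) gives

$$D_j\ge\frac{P_{2j}(1)}n\Big(\int\|\tilde a\|^2d\mu\Big)^{2j}-Cm^{-j}\ge\frac{1-o(1)}n. \tag{24}$$

This step uses $n=o(m^{k+1})$. For these indices choose

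$$T_j=\frac{b_jm}{\sqrt{nD_j}}\,\mathsf HM_j,$$

and set the other tensors to zero. Let $\Gamma=\sum_{k<j\le J}\gamma_j$. Then $\Lambda^2=\Gamma\rho m$, and the first sum in (18) is at least $(\Gamma-o(1))\rho$.

For $p\ge3$, the nonzero eigenvalues of $\int\tilde a^{\otimes p}(\tilde a^{\otimes p})^Td\mu$ are those of the matrix $(w_l\langle Q\hat a_i,\hat a_l\rangle^p)_{i,l}$. By (23) and Cauchy–Schwarz, its absolute row sums are at most $\sqrt{2\zeta}/m$. Therefore

$$\int t^2d\mu\le(1+\zeta)\Gamma\rho,\qquad\int t_3^2\,d\mu\le C\sqrt\zeta\,\rho.$$

It remains to bound $\int\min\{t^2,t^3\}d\mu$. If $k\ge2$, then $t\le\Lambda\to0$, so this integral is $o(\rho)$.

If $k=1$, the same eigenvalue bound with $p=2j-1$, together with Cauchy–Schwarz, gives $\|M_j[a]\|\le C\zeta^{1/4}/m$. By (22)–(23),

$$\|M_j-\mathsf HM_j\|^2=\|M_j\|^2-D_j\le C/m^2.$$

Thus $t\le C\zeta^{1/4}+t'$, where $\int t'^2d\mu\le C/m=o(\rho)$. Distinguishing whether $t'\le t/2$ gives $\min\{t^2,t^3\}\le C\zeta^{1/4}t^2+4t'^2$.

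In both cases, (18) and (20) yield

$$\Delta_{\rm av}\ge\big(\Gamma/2-C\zeta^{1/4}-o(1)\big)\rho.$$

Letting $\zeta\downarrow0$ and then $J\to\infty$ proves the lower bound. ∎

### D. Proof of Corollary 2

When $n/m^2\to\infty$, Lemma 4 gives $E=\mathbb R^m$. Section C then applies to any finite set of indices for which $nD_j\ge1-o(1)$.

In both ensembles, $\mathsf HM_j$ is an average of independent uniform rotations of one tensor. Its squared norm is $P_{2j}(1)$ for a single atom, and $(P_{2j}(1)+(m-1)P_{2j}(0))/m$ for a basis. The cross terms in $D_j$ are centered and uncorrelated. By Schur orthogonality, the relative variance of $D_j$ is at most twice the inverse dimension of the harmonic space.

Hence $nD_j\to1$ in probability, for $j\ge1$ in the first ensemble and $j\ge2$ in the second. ∎

## Appendix C. Proof of the upper bound in Theorem 2

We prove the two lemmas of Section IV and then (8).

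### A. Proof of Lemma 1

Each $\omega_\alpha$ is uniform on the discrete cube, so each $z_\alpha$ is standard Gaussian. Regard $f$ as a function of $z$. Let $\hat f(I)$ be the Walsh coefficients of $\mathbb E[f\mid\omega]$. Averaging over $\alpha$ and using the independent signs $\tau_p$ gives

$$\nu\operatorname{Var}\Big(\frac1\nu\sum_\alpha f(z_\alpha)\Big)=\mathbb E\operatorname{Var}(f\mid\omega)+\sum_{I\ne\emptyset}\nu\,\pi_{|I|}\|\hat f(I)\|^2. \tag{25}$$

Here $\pi_w$ is the probability that a uniform $w$-subset of $\mathbb F_q\setminus\{0\}$ has vanishing power sums of orders $1,3,\dots,2k-1$. We need three facts.

1. The BCH bound [20] says that $\pi_w=0$ for $1\le w\le2k$.
2. For all $w\le mb$, we have $\nu\pi_w\le C_k$. After fixing all but $k$ elements, the BCH bound leaves at most one valid completion, among at least $\binom{q/2}k$ choices.
3. For fixed $w>2k$, we have $\nu\pi_w\to1$. For $\alpha\ne0$, the Weil–Carlitz–Uchiyama bound [20] gives $|\sum_{x\ne0}\chi_\alpha(x)|\le2k\sqrt q$. By Newton's identities, the average of $\prod\chi_\alpha(x)$ over $w$-subsets is $O(q^{-w/2})$. Summing over $\alpha$ gives $\nu\pi_w=1+O(q^{k-w/2})$.

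The second fact proves the first part of (6). Let $\epsilon_l$ be the squared $L^2$ distance from $f$ to polynomials of degree at most $2l$ in $\omega$. For fixed $J>k$, the three facts bound (25) by $(1+o(1))\epsilon_k+C_k\epsilon_J$.

Now take $f(z)=\operatorname{sign}\langle z,u\rangle\,z/(c_m\|z\|)$, whose mean is $u$. It differs from $\sqrt{\pi/2}\operatorname{sign}\langle z,u\rangle\,z$ by $O(1)$ in $L^2$. Its squared distance from

$$p_l(z)=z\sum_{j\le l}b_jh_{2j-1}(\langle z,u\rangle)$$

is therefore $(\sigma_l+o(1))m$.

As $b\to\infty$, the coupled difference $z(1)-\bar\omega(1)$ tends to zero in every $L^p$. By the Marcinkiewicz–Zygmund inequality, so does $\langle z-\bar\omega,u\rangle$, uniformly in $m$ and $u$. Hölder's inequality then shows that $m^{-1/2}\|p_l(z)-p_l(\bar\omega)\|_{L^2}\to0$ with the same uniformity. The polynomial $p_l(\bar\omega)$ has degree at most $2l$ in $\omega$. Choosing first $J$ and then $b$ large proves the second part of (6). ∎

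### B. Proof of Lemma 2

Draw independent uniform atoms. The first three properties hold with probability at least $3/4$, by (4) and Markov's inequality.

For (7), each atom contributes a nonnegative amount to $N_{\mathcal R}(u+v)-N_{\mathcal R}(u)-\langle s_{\mathcal R}(u),v\rangle$. Put $h=\min\{\|v\|,1\}$. The contribution is at least $\|v\|/n_0$ when

$$\langle a,v\rangle\ge\|v\|/\sqrt m,\qquad -h/(2\sqrt m)<\langle a,u\rangle<0.$$

This set has spherical measure at least $ch$. Intersections of three half-spaces have VC dimension $O(m)$. By Vapnik's relative deviation inequality [21], with probability at least $3/4$ every such set of measure $p$ has empirical measure at least $p/2-C(m/n_0)\log(n_0/m)$. This proves (7). ∎

### C. Squeezing with predicted signs

Let $s_1,\dots,s_L$ be the squeezed vectors (5) of the groups, and put $\xi_l(u)=s_l(u)-u/\|u\|$. Let $N_1$ be the norm associated with their union. The reserve is fixed and has relative size $\eta'=\eta+o(1)$, so $N=(1-\eta')N_1+\eta'N_{\mathcal R}$. Constants in $O(\cdot)$ may depend on $k$ and $\eta$.

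Let $\Pi$ project onto $\theta^\perp$. We predict the signs of each group from the other atoms:

$$v_l=-\Pi\Big(\frac1{L-1}\sum_{l'\ne l}\xi_{l'}(\theta)+\frac{\eta'}{1-\eta'}s_{\mathcal R}(\theta)\Big),\qquad u_l=\theta+v_l,\qquad z=\frac1L\sum_ls_l(u_l).$$

Given $\theta$, the vector $u_l$ is independent of group $l$. Lemmas 1 and 2 give $\mathbb E\|v_l\|^2\le(\sigma_k+C\eta)\rho$.

Since $N_1(u)\ge\langle z,u\rangle$ for every $u$, the loss $d=N_1(\theta)-\langle z,\theta\rangle$ is nonnegative. By independence,

$$\mathbb Ed=1-\mathbb E(1+\|v_1\|^2)^{-1/2}\le\tfrac12(\sigma_k+C\eta)\rho.$$

The choice of $v_l$ cancels the first-order tangential error. Indeed,

$$e:=\Pi\Big(z+\frac{\eta'}{1-\eta'}s_{\mathcal R}(\theta)\Big)=\frac1L\sum_l\Big[\big(\|u_l\|^{-1}-1\big)v_l+\Pi\big(\xi_l(u_l)-\xi_l(\theta)\big)\Big].$$

Hence $\|e\|\le\bar v^3+\bar e$, where $\bar v=\max_l\|v_l\|$ and $\bar e=\max_l\|\xi_l(u_l)-\xi_l(\theta)\|$. A uniform atom has different signs at $u_l$ and $\theta$ with probability at most $\|v_l\|$. The first part of (6), applied conditionally, gives $\mathbb E\bar e^2=O(\rho^{3/2})$. Lemmas 1 and 2 also give $\mathbb E(N(\theta)-1)^2=O(1/n)$.

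By Markov's inequality, we can fix a realization for which, averaging over $\theta$ alone,

$$\mathbb Ed\le\tfrac12(\sigma_k+C\eta)\rho,\quad \mathbb E\bar v^2=O(\rho),\quad \mathbb E\bar e^2=O(\rho^{3/2}),\quad \mathbb E(N-1)^2=O(1/n). \tag{26}$$

### D. Bounding the peak

For every $v\perp\theta$, (7) implies

$$N(\theta+v)\ge N(\theta)-d-\|e\|\,\|v\|+c\eta'\|v\|\big(\min\{\|v\|,1\}-\delta\big).$$

Fix $\zeta>0$ small compared with $\eta$. Let $\mathcal G$ be the set where $\bar v$, $\bar e$ and $|N-1|$ are at most $\zeta$. By (26), its complement has measure $O(\rho/\zeta^2)$.

By (3), $1/\ell(\theta)=\min_{v\perp\theta}N(\theta+v)$. Minimizing the preceding bound shows that, on $\mathcal G$,

$$0\le N-1/\ell\le d+C_\eta(\|e\|^2+\delta^2).$$

Since $\delta^2=o(\rho)$, we obtain

$$\mathbb E[(N-1/\ell)\mathbf 1_{\mathcal G}]\le\tfrac12\big(\sigma_k+C\eta+O(\zeta^4)+o(1)\big)\rho. \tag{27}$$

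In particular, $\ell(\theta)\to1$ in probability.

The reserve gives $N\ge\eta'/2$ on the sphere, so $\ell$ is bounded there and $(2/\eta')$-Lipschitz. By concentration on the sphere, $|\ell-1|\le o(1)$ outside a set of measure at most $2e^{-c_\eta\sqrt m}=o(\rho)$.

Finally, decompose

$$\mathbb E\ell=\mathbb E\frac1N+\mathbb E\Big[\frac\ell N\Big(N-\frac1\ell\Big)\mathbf 1_{\mathcal G}\Big]+\mathbb E\Big[\Big(\ell-\frac1N\Big)\mathbf 1_{\mathcal G^c}\Big].$$

The first term equals $1+\mathbb E[(N-1)^2/N]=1+O(1/n)$. The second is at most $1+C\zeta$ times the right-hand side of (27), plus $o(\rho)$. In the third, the integrand is at most $|\ell-1|+C_\eta|N-1|$. Concentration and Cauchy–Schwarz show that this term is $o(\rho)$ for fixed $\zeta$.

Letting $\zeta\downarrow0$ proves (8). Letting $\eta\downarrow0$ completes the proof of Theorem 2. ∎

## References

[1] C. Elvira and C. Herzet, "Safe squeezing for antisparse coding," arXiv:1911.07508, 2019.

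[2] J.-J. Fuchs, "Spread representations," in *Proc. Asilomar Conf.*, 2011.

[3] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] C. Studer, T. Goldstein, W. Yin, and R. G. Baraniuk, "Democratic representations," arXiv:1401.3420, 2014.

[5] H. Jégou, T. Furon, and J.-J. Fuchs, "Anti-sparse coding for approximate nearest neighbor search," in *Proc. ICASSP*, 2012.

[6] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[7] A. Garnaev and E. Gluskin, "The widths of a Euclidean ball," *Dokl. Akad. Nauk SSSR*, vol. 277, 1984.

[8] T. Figiel, J. Lindenstrauss, and V. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, vol. 139, 1977.

[9] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

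[10] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[11] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, vol. 177, 1996.

[12] Y. Li, R. Wang, and D. P. Woodruff, "Tight bounds for the subspace sketch problem with applications," *SIAM J. Comput.*, vol. 50, 2021.

[13] E. Subag, "Following the ground states of full-RSB spherical spin glasses," *Comm. Pure Appl. Math.*, vol. 74, 2021.

[14] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[15] U. Haagerup and G. Pisier, "Bounded linear operators between $C^*$-algebras," *Duke Math. J.*, vol. 71, 1993.

[16] P. Delsarte, J.-M. Goethals, and J. J. Seidel, "Spherical codes and designs," *Geom. Dedicata*, vol. 6, 1977.

[17] A. B. Owen, "Orthogonal arrays for computer experiments, integration and visualization," *Statist. Sinica*, vol. 2, 1992.

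[18] G. Kuperberg, "Numerical cubature using error-correcting codes," *SIAM J. Numer. Anal.*, vol. 44, 2006.

[19] S. Portnoy and R. Koenker, "The Gaussian hare and the Laplacian tortoise," *Statist. Sci.*, vol. 12, 1997.

[20] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[21] M. Anthony and J. Shawe-Taylor, "A result of Vapnik with applications," *Discrete Appl. Math.*, vol. 47, 1993.

[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
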